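# Distributed Filtering Under Singular Transition Matrices: How the Worst-Case Error of Covariance Intersection Grows with the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed Kalman filter based on covariance intersection, for an $n$-dimensional system over $N$ nodes. The transition matrices have norm at most $a>1$ and may be singular. For fixed $a$ and large $N$, we construct time-invariant systems whose sensors jointly measure the whole state, yet every node has an error variance $n^{\Omega(N)}$, whatever the fusion weights. An upper bound $n^{O(N)}$ is proved under uniform collective observability, joint strong connectivity, and fixed bounds on the model and filter parameters. For the unquantized filter on fixed networks, with exact noise statistics, jointly measured state and weights bounded below, the worst-case degree in $n$ is $(2+o(1))N\ln a$ as $N,a\to\infty$. In the same setting, if $N\ge4$ and $a^{N-2}>N$, recurring windows of $N-2$ uniformly nonsingular matrices give a bound independent of $n$, whereas windows of length $N-3$ do not.

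## 1 Introduction

State estimation over sensor networks is often carried out by local Kalman filters that exchange estimates with their neighbors. Because the correlations between these estimates are unknown, they are commonly fused by covariance intersection (CI) [2]. The resulting distributed Kalman filter (DKF) needs no local observability and reports an error bound online.

The stability analysis of this filter usually relies on nonsingular dynamics. Battistelli and Chisci [3] treated an invertible time-invariant system. Hu et al. [4] covered time-varying graphs and systems whose transition matrices have singular values bounded below. Detectability conditions and the steady state were studied in [5,6].

He, Xue and Fang [7] required nonsingularity only on recurring windows. He, Xue, Zhang and Fang [1] formalized such windows as an $L$-step supporting sequence (L-SS), and added uncertain dynamics, biases, quantization and switching networks. Their Theorem 4.1 asserts stability if $L>\max\{k^0,N\}+\bar N$, where $k^0$ and $\bar N$ are the connectivity and observability windows. We ask how far this requirement can be relaxed, and at what cost in accuracy.

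There are three contributions.

1. We construct systems of norm $a>1$ on which the actual error variance of the DKF grows like $n^{\Omega(N)}$. On the same systems, centralized filtering and simple forwarding of observations have errors bounded independently of $n$. One construction works for every data-independent choice of the weights, inflation parameters, quantization steps and update times in [1].

2. Under the observability, connectivity and boundedness assumptions of Section 2, and without an L-SS, we bound the reported covariance by $n^{O(N)}$. For the nominal filter with jointly measured state and weights bounded below, the ratio of the upper and lower degrees tends to one as $N,a\to\infty$.

3. For fixed networks with jointly measured state, $N\ge4$ and $a^{N-2}>N$, we show that $L=N-2$ is exactly the shortest L-SS guaranteeing a bound independent of $n$.

The stability proofs in [1,3,4,7] transport information through $A_k^{-1}$. Our upper bound uses a determinant inequality instead. To our knowledge, the literature contains no lower bound describing the cost of singular transition matrices for this filter.

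Section 2 gives the model and Section 3 constructs the systems. Sections 4 and 5 prove the lower and upper bounds. Section 6 evaluates an example and Section 7 concludes. Auxiliary results are proved in the Appendix.

**Notations.** Inequalities between symmetric matrices are in the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. Integer intervals are written $[k:l]$ and $[k:l)$. The all-ones vector is $\mathbf 1$. We put $\Phi_{t,k}=A_{t-1}\cdots A_k$ and $\Phi_{k,k}=I$. For $P\ge0$, let $\varphi(P)=\ln\det(I+P)$.

## 2 Model Description and Preliminaries

### 2.1 Network topology and definitions

There are $N\ge2$ nodes. At time $k$, node $i$ receives messages from a set $\mathcal N_i(k)$ containing $i$. It uses weights $\pi_{i,j}(k)\ge0$, $j\in\mathcal N_i(k)$, which sum to one.

**Definition 2.1.** Node $i$ *hears* node $j$ during $[k:l]$ if there are nodes $j=j_k,j_{k+1},\dots,j_{l+1}=i$ with $j_t\in\mathcal N_{j_{t+1}}(t)$ for all $t\in[k:l]$.

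**Definition 2.2** (after [1]). The sequence $\{A_k\}$ has an *L-SS with constants* $\beta>0$ and $T_*$ if there are times $k_0<k_1<\cdots$ such that $L\le k_{l+1}-k_l\le T_*$ and $A_kA_k^T\ge\beta I$ for all $k\in[k_l:k_l+L)$.

### 2.2 Model, filter and assumptions

We use the extended-state model of [1]:
$$X_{k+1}=A_kX_k+u_k+\omega_k,\qquad y_{k,i}=H_{k,i}X_k+b_{k,i}+v_{k,i}.\tag{1}$$
Here $X_k\in\mathbb R^n$, $u_k$ is the increment of the uncertain dynamics, $b_{k,i}$ is a bias, and $\omega_k,v_{k,i}$ are noises. In information form, Algorithm 1 of [1] has three steps.

*Prediction:*
$$\bar X_{k,i}=A_{k-1}\hat X_{k-1,i},\qquad \bar P_{k,i}=(1+\theta_{k,i})A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k,i}.\tag{2}$$

*Update*, with $S_{k,i}=H_{k,i}^T\hat R_{k,i}^{-1}H_{k,i}$:
$$\tilde P_{k,i}^{-1}=\frac{\bar P_{k,i}^{-1}}{1+\mu_{k,i}}+S_{k,i},\qquad \tilde X_{k,i}=\bar X_{k,i}+\tilde P_{k,i}H_{k,i}^T\hat R_{k,i}^{-1}(y_{k,i}-H_{k,i}\bar X_{k,i}).\tag{3}$$

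*Fusion*, with $\Omega_{k,i,j}=\pi_{i,j}(k)(\tilde P_{k,j}+\Xi_{k,i,j})^{-1}$:
$$P_{k,i}^{-1}=\sum_{j\in\mathcal N_i(k)}\Omega_{k,i,j},\qquad \hat X_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i(k)}\Omega_{k,i,j}\check X_{k,i,j}.\tag{4}$$

The matrices $Q_{k,i}$ and $\hat R_{k,i}$ are the noise covariance bounds, enlarged to account for $u_k$ and $b_{k,i}$ when these are present. The estimation error is $e_{k,i}=X_k-\hat X_{k,i}$.

For $j=i$, or without quantization, $\check X_{k,i,j}=\tilde X_{k,j}$ and $\Xi_{k,i,j}=0$. Otherwise $\tilde X_{k,j}$ is quantized with step $\Delta_j$ and independent uniform dither, so its conditional mean is preserved. The matrix $\tilde P_{k,j}$ is rounded entrywise and then increased by $\frac12n\Delta_j(2\Delta_j+1)I$. Thus $0\le\Xi_{k,i,j}\le n\Delta_j(\Delta_j+1)I$, and $\Xi_{k,i,j}$ is diagonal whenever $\tilde P_{k,j}$ is.

A **tuning** is a deterministic choice of $\theta_{k,i},\mu_{k,i},\Delta_j\ge0$, of the weights, and of the times at which a node skips (3). It may depend on the model and on the filter matrices. The optimized parameters and event-triggered updates of [1], and the adaptive weights of [7], are therefore tunings.

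The filter is **nominal** if the following hold.

- There are no uncertain dynamics, biases, quantization or skipped updates, and $\theta_{k,i}=\mu_{k,i}=0$.
- The noises are white, and they and $X_0$ are zero-mean and mutually independent.
- The matrices $Q_{k,i},\hat R_{k,i},P_{0,i}$ are the exact covariances, and $\hat X_{0,i}=0$.

The nominal filter is the usual CI-based DKF. It satisfies $E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}$ [7, Theorem 2].

The upper bounds use the following assumptions.

**Assumption 2.1.** No update is skipped, $P_{0,i}>0$, and for constants with $a>1$,
$$\|A_k\|\le a,\quad 0<Q_{k,i}\le\bar qI,\quad S_{k,i}\le\sigma I,\quad \Xi_{k,i,j}\le\varepsilon I,\quad\theta_{k,i}\le\bar\theta,\quad\mu_{k,i}\le\bar\mu.$$

**Assumption 2.2.** There are $\bar N\ge0$ and $\alpha>0$ such that $\sum_iG_{k,i}\ge\alpha I$ for all large $k$, where $G_{k,i}=\sum_{t=k}^{k+\bar N}\Phi_{t,k}^TS_{t,i}\Phi_{t,k}$.

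**Assumption 2.3.** The union of any $\nu$ consecutive graphs is strongly connected, and $\pi_{i,j}(k)\ge w>0$ for all $j\in\mathcal N_i(k)$.

We call the state *jointly measured* if $\bar N=0$. The connectivity assumption of [1] gives Assumption 2.3 with $\nu=2k^0$.

## 3 System Construction

Suppose that two distant nodes measure $x_1$ and $x_2$, and that the dynamics replace this pair by $x_1+x_2$ before any node has heard both. Then no node can predict the sum, and what was learned is lost at the prediction step. The construction repeats this loss as often as the dimension permits.

Fix $a>1$ and integers $s\ge2$, $r\ge1$, $h\ge1$. Choose one of two merging matrices.

- **Type I.** $F\in\mathbb R^{(s-1)\times s}$ has orthonormal rows orthogonal to $\mathbf 1$. Put $\gamma=s/(s-1)$, and call $J\subset[1:s]$ *small* if $|J|\le1$.
- **Type II.** $F=s^{-1/2}\mathbf 1^T$. Put $\gamma=s$, and call $J\subset[1:s]$ *small* if $|J|\le s-1$.

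Let $d_h=s$. For $l<h$, let $d_l=s\lceil d_{l+1}/(s-1)\rceil$ in type I and $d_l=sd_{l+1}$ in type II. Divide the coordinates of $\mathbb R^{d_l}$ into consecutive $s$-tuples. The matrix $M_l\in\mathbb R^{d_{l+1}\times d_l}$ applies $F$ to each tuple and keeps the first $d_{l+1}$ outputs.

The state consists of *stages* $t\in[0:D]$, where $D=hr$. Stage $t$ has dimension $d_{\lfloor t/r\rfloor}$. For $t<D$, the constant matrix $A$ maps stage $t$ to stage $t+1$ by
$$\begin{cases}aM_l,&t+1=(l+1)r,\\ aI,&r\nmid t+1.\end{cases}\tag{5}$$
All other blocks of $A$ vanish.

Nodes $1,\dots,s$ are the *sensors*. Sensor $j$ measures the $j$th entry of every tuple in every stage, and the remaining nodes measure nothing. We take $u_k=0$, $b_{k,i}=0$, and independent standard Gaussian $X_0,\omega_k,v_{k,i}$. The filter uses $Q_{k,i}=I$, $\hat R_{k,i}=I$, $P_{0,i}=I$ and $\hat X_{0,i}=0$.

Let $\Pi_t(J)$ be the projector onto those coordinates of stage $t$ that no sensor in $J$ measures. The next proposition is proved in Appendix A.

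**Proposition 3.1.** *The system satisfies $\|A\|=a$, $A^{D+1}=0$ and $\sum_iS_{k,i}=I$. Its dimension is at most $rs^3\gamma^h$. If $t<D$, $r\mid t+1$ and $J$ is small, then*
$$A\Pi_t(J)A^T\ge\frac{a^2}{s}\Pi_{t+1}(\emptyset).\tag{6}$$

The sensors are placed far apart, in the following sense.

**Assumption 3.1.** During any $r$ consecutive instants, the set of sensors heard by any node is small.

## 4 Distributed filter: lower bounds

### 4.1 Reported and actual errors

A large $P_{k,i}$ could merely reflect the conservativeness of CI. To reach the actual error we use an identity that is familiar for the Kalman filter. Appendix B shows that it survives CI fusion.

**Lemma 4.1.** *The nominal filter satisfies $E\{e_{k,i}X_k^T\}=P_{k,i}$ for any deterministic weights.*

**Theorem 4.1.** *Consider the system of Section 3 under Assumption 3.1. For every node $i$ and every $k>D$, there is a coordinate $p$ with the following properties.*

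1. *For either type and every tuning, $P_{k,i}(p,p)\ge(a^{2r}/s)^h$.*
2. *For either type and the nominal filter with any weights,*
$$E\{e_{k,i}(p)^2\}\ge(1-a^{-2})(a^r/s)^{2h}.$$
3. *For type II and every tuning, $E\{e_{k,i}(p)^2\}\ge(a^r/s)^{2h}$.*

**Proof.** Let $k_0=k-D\ge1$. We follow stage $t$ at time $k_0+t$. Put $c_t=a^{2t}s^{-\lfloor t/r\rfloor}$.

Let $J_i(t)$ be the set of sensors that $i$ hears during $[k_0+r\lfloor t/r\rfloor:k_0+t]$. This set is small by Assumption 3.1. Put $J_i^-(t)=\emptyset$ if $r\mid t$, and $J_i^-(t)=J_i(t-1)$ otherwise. For $j\in\mathcal N_i(k_0+t)$, Definition 2.1 gives
$$J_j^-(t)\cup(\{j\}\cap[1:s])\subset J_i(t).\tag{7}$$

1) We prove by induction on $t$ that, for all $i$,
$$\bar P_{k_0+t,i}\ge c_t\Pi_t(J_i^-(t)),\qquad P_{k_0+t,i}\ge c_t\Pi_t(J_i(t)).\tag{8}$$
For $P>0$ and an orthogonal projector $\Pi$, the inequality $P\ge c\Pi$ is equivalent to $x^TP^{-1}x\le\|x\|^2/c$ on the range of $\Pi$. Indeed, both say that $\|P^{-1/2}\Pi\|^2\le1/c$.

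At $t=0$, the first inequality of (8) follows from $Q_{k_0,i}=I$. Suppose that it holds at $t$. Take $x$ in the range of $\Pi_t(J_i(t))$ and $j\in\mathcal N_i(k_0+t)$. By (7), node $j$ does not measure $x$, and $x$ lies in the range of $\Pi_t(J_j^-(t))$. Omitting the time index, we obtain
$$x^T(\tilde P_j+\Xi_{i,j})^{-1}x\le x^T\tilde P_j^{-1}x\le x^T\bar P_j^{-1}x\le\|x\|^2/c_t,$$
whether or not $j$ skips its update. Averaging over $j$ gives the second inequality of (8).

Finally, $\bar P_{k_0+t+1,i}\ge AP_{k_0+t,i}A^T$. By (5) and (6), this yields the first inequality at $t+1$.

Since $J_i(D)$ is small, the range of $\Pi_D(J_i(D))$ contains a coordinate direction $p$. Hence $P_{k,i}(p,p)\ge c_D=(a^{2r}/s)^h$.

2) Because $A^{D+1}=0$,
$$E\{X_k(p)^2\}\le\sum_{t=0}^Da^{2t}\le\frac{a^{2D}}{1-a^{-2}}.$$
Lemma 4.1 and the Cauchy–Schwarz inequality give
$$c_D^2\le P_{k,i}(p,p)^2\le E\{e_{k,i}(p)^2\}\,E\{X_k(p)^2\}.$$
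Combining the two bounds proves the claim.

3) In type II, $A$ is entrywise nonnegative and has at most one nonzero entry in each column. All matrices $\bar P,\tilde P,\Xi,P$ therefore remain diagonal.

An update multiplies the prediction error by $I-\tilde PS=\tilde P\bar P^{-1}/(1+\mu)$. This matrix is diagonal and nonnegative, and its entries equal one on unmeasured coordinates. Fusion forms a convex combination in each coordinate.

Let $\xi$ be the stage-0 part of $\omega_{k_0-1}$. The other noises are independent of $\xi$ and zero-mean, and quantization preserves conditional means. So the conditional means of the errors given $\xi$ obey the noise-free error recursion. It follows that
$$E\{e_{k_0+t,i}\mid\xi\}=Z_{t,i}\xi$$
for an entrywise nonnegative matrix $Z_{t,i}$.

We claim that $Z_{t,i}\mathbf 1$ is at least $\sqrt{c_t}$ on each coordinate selected by $\Pi_t(J_i(t))$. Before the update at $t=0$, all stage-0 entries equal one at every node. By (7), the update and fusion preserve the bound on the selected coordinates. A prediction step without a merge multiplies these entries by $a$. At a merge, every output is $a/\sqrt s$ times the sum of a nonnegative tuple containing at least one selected entry. This proves the claim by induction.

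Row $p$ of $Z_{D,i}$ thus has sum at least $\sqrt{c_D}$. As all gains are diagonal, this row is supported on the $s^h$ stage-0 coordinates that $A^D$ sends to $p$. Its squared norm is therefore at least $c_D/s^h=(a^r/s)^{2h}$. By Jensen's inequality, $E\{e_{k,i}(p)^2\}$ is at least this squared norm. ∎

**Remark 4.1.** The loss is not forced by the network. The centralized error covariance is at most $I$. On a fixed strongly connected graph, forwarding the observations gives each node all of $y_{k-N+1,1},\dots,y_{k-N+1,s}$ by time $k$. Predicting from these observations yields an error covariance of at most $\sum_{t=0}^{N-1}a^{2t}I$, for every $h$.

**Remark 4.2.** Part 1 remains valid if CI is replaced by any unbiased linear fusion rule whose reported bound is valid for all input errors consistent with the input bounds. If every input bound dominates $c\Pi$, then identical input errors of covariance $c\Pi$ are admissible. They pass unchanged through the rule, so the output bound also dominates $c\Pi$.

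### 4.2 Growth with the state dimension

We say that a network *forces degree* $\delta$ if there is $c>0$ such that, for all large $n$, some system of Section 3 of dimension at most $n$ satisfies
$$\liminf_{k\to\infty}\|E\{e_{k,i}e_{k,i}^T\}\|\ge cn^\delta\quad\text{at every node.}$$

**Corollary 4.1.** *Let $a>1$ and $N\ge4$. Each statement holds whenever the indicated degree is positive.*

1. *Let $s=\lfloor\sqrt N\rfloor$. For the nominal filter with any weights, the directed cycle whose links are active at the multiples of $\nu$ forces degree*
$$\delta_-=2(s-1)\big((s-1)\nu\ln a-\ln s\big).$$
2. *For every tuning, the fixed undirected path forces degree $(N-3)\log_2a-2$, using only two sensors.*
3. *Fix $d\ge2$ and $0<\eta<(1+2\ln d/\ln a)^{-1}$. For large $N$ and the nominal filter with any weights, every fixed connected undirected graph of maximum degree at most $d$ forces degree $N^\eta$.*

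**Proof.** Take the largest $h$ with $rs^3\gamma^h\le n$. If Assumption 3.1 holds and $a^r>s$, Theorem 4.1 gives the degree
$$2(r\ln a-\ln s)/\ln\gamma.\tag{9}$$
In type I, $1/\ln\gamma\ge s-1$.

1) Use type I with $r=(s-1)\nu$, and space the sensors at least $s$ links apart. During $r$ instants a node hears only $s$ consecutive nodes, and hence at most one sensor.

2) Use type II with $s=2$ and $r=\lfloor N/2\rfloor-1$. Place the sensors at the two ends, whose distance exceeds $2r$.

3) Use type I with $s=\lceil N^\eta\rceil+1$ and $r=\lceil(1+\ln s)/\ln a\rceil$. A ball of radius $2r$ contains at most $d^{2r+1}$ nodes, and $sd^{2r+1}\le N$ for large $N$. Greedy selection gives $s$ nodes at mutual distances greater than $2r$. Then (9) is at least $2(s-1)\ge N^\eta$. ∎

Part 3 includes graphs of logarithmic diameter, on which forwarding achieves an error polynomial in $N$ and independent of $n$.

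## 5 Distributed filter: upper bounds

### 5.1 Bound without a supporting sequence

Define
$$\rho=\frac{(1+\bar\theta)(1+\bar\mu)}{w},\qquad q=\bar q+a^2\varepsilon,\qquad m=\nu+\bar N,\qquad g=(\bar N+1)\sigma a^{2\bar N},$$
and let $\hat P_{k,i}=(1+\mu_{k,i})\bar P_{k,i}$. Then $G_{k,i}\le gI$.

Under Assumptions 2.1 and 2.3, $P_{k,i}\le(\tilde P_{k,j}+\varepsilon I)/w$ for $j\in\mathcal N_i(k)$. Consequently,
$$\hat P_{k+1,i}\le\rho(A_k\tilde P_{k,j}A_k^T+qI)\quad(j\in\mathcal N_i(k)),\qquad\tilde P_{k,i}^{-1}=\hat P_{k,i}^{-1}+S_{k,i}.\tag{10}$$

We also use the following consequence of the monotonicity of matrix inversion. For $c>0$,
$$P^{-1}\ge B\ge0\ \Longrightarrow\ (P+cI)^{-1}\ge B(I+cB)^{-1}\ge\frac{B}{1+c\|B\|}.\tag{11}$$

The first lemma, proved in Appendix C, reduces $m$ filter steps to one fusion and one update.

**Lemma 5.1.** *Let Assumptions 2.1 and 2.3 hold, and put $\kappa=(1+(\bar N+1)gq)^{-1}$. For each $k$ there are matrices $U_1,U_2$ of norm at most one such that, for all $i$ and all $j\in\bigcup_{t\in[k:k+\nu)}\mathcal N_i(t)$,*
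$$\hat P_{k+\nu,i}\le(\rho a^2)^\nu\big(U_1\tilde P_{k,j}U_1^T+\nu qI\big),\tag{12}$$
$$\tilde P_{k+m,i}\le2(\rho a^2)^{\bar N}\Big(U_2\big(\hat P_{k+\nu,i}^{-1}+\kappa G_{k+\nu,i}\big)^{-1}U_2^T+\bar NqI\Big).\tag{13}$$

The second lemma, proved in Appendix D, is the main tool. After a rescaling that does not depend on $n$, one such step removes a fraction $1/(N+1)$ of the total logarithmic volume.

**Lemma 5.2.** *Consider a strongly connected digraph on $N\ge2$ nodes with neighbor sets $\mathcal N_i\ni i$. Let $C\ge4$ and $\chi=2C^{1/N}$. Suppose that the matrices $O_i,Y_i>0$ satisfy*
$$Y_i\le O_j\quad(j\in\mathcal N_i),\qquad\sum_i(I+Y_i)^{-1}\ge\frac NCI.$$
*Then*
$$\sum_i\varphi(Y_i/\chi)\le\frac N{N+1}\sum_i\varphi(O_i).$$

**Theorem 5.1.** *Under Assumptions 2.1–2.3,*
$$\limsup_{k\to\infty}\max_i\|P_{k,i}\|\le c\,(1+q)\,n^{(N+1)\ln\Gamma},\qquad\Gamma=4\Big(\frac{4Ng}{\alpha}\Big)^{1/N}(\rho a^2)^m,$$
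*where $c$ depends only on $N,\nu,\bar N,a,\rho,\sigma,\alpha$.*

**Proof.** Put $C=4Ng/\alpha$, which is at least $4$ because $Ng\ge\alpha$. Put also
$$\chi=2C^{1/N},\qquad \zeta=\frac N{N+1},\qquad \lambda_0=\max\Big\{mq,\frac1{\kappa g}\Big\}.$$
Thus $\Gamma=2\chi(\rho a^2)^m\ge4$. Throughout, $k$ is large enough for Assumption 2.2 to apply.

1) We first consider one window. For $\lambda\ge\lambda_0$, define
$$O_j=\frac{U_1\tilde P_{k,j}U_1^T+\nu qI}{\lambda},\qquad Y_i=\frac{(\hat P_{k+\nu,i}^{-1}+\kappa G_{k+\nu,i})^{-1}}{(\rho a^2)^\nu\lambda}.$$
By (12), $Y_i\le O_j$ for all neighbors $j$ of $i$ in the union graph. Moreover, $Y_i^{-1}\ge G_{k+\nu,i}/g$. Hence (11) gives
$$\sum_i(I+Y_i)^{-1}\ge\frac{\alpha}{2g}I\ge\frac NCI,$$
so Lemma 5.2 applies. By (13),
$$\frac{\tilde P_{k+m,i}}{\lambda\Gamma}\le U_2\frac{Y_i}{\chi}U_2^T+\frac{\bar Nq}{\lambda}I.$$
The function $\varphi$ is monotone, and $\varphi(UPU^T+xI)\le\varphi(P)+nx$ whenever $\|U\|\le1$ and $x\ge0$. Therefore
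$$\sum_i\varphi\Big(\frac{\tilde P_{k+m,i}}{\lambda\Gamma}\Big)\le\zeta\sum_i\varphi\Big(\frac{\tilde P_{k,i}}{\lambda}\Big)+\frac{Nnmq}{\lambda}.\tag{14}$$

2) Next we iterate. Let $V_l=\sum_i\varphi\big(\tilde P_{k+lm,i}/(\lambda\Gamma^l)\big)$. By (14), $V_{l+1}\le\zeta V_l+Nn\Gamma^{-l}$. Since $\zeta\ge2/3$ and $\Gamma\ge4$,
$$V_l\le\zeta^l(V_0+3Nn).\tag{15}$$
Because $\zeta<e^{-1/(N+1)}$, there is $\ell_0=\ell_0(N,\Gamma)\ge1$ such that
$$\zeta^\ell N\big(\ln(1+4\Gamma^\ell)+3\big)\le e^{-\ell/(N+1)}\qquad\text{for all }\ell\ge\ell_0.\tag{16}$$
Fix $\ell=\max\{\ell_0,\lceil(N+1)\ln n\rceil\}$. The right side of (16) is then at most $1/n$.

3) Finally, let $p_k=\max_i\|\tilde P_{k,i}\|$ and choose $\lambda=\max\{\lambda_0,p_k/(4\Gamma^\ell)\}$. Then $V_0\le Nn\ln(1+4\Gamma^\ell)$, so (15) and (16) give $V_\ell\le1$. It follows that
$$p_{k+\ell m}\le(e-1)\lambda\Gamma^\ell\le\max\{2\lambda_0\Gamma^\ell,\ p_k/2\}.$$
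Hence $\limsup_kp_k\le2\lambda_0\Gamma^\ell$. The theorem follows from $P_{k,i}\le\rho\tilde P_{k,i}$ and $\Gamma^\ell\le\Gamma^{\ell_0+1}n^{(N+1)\ln\Gamma}$, since $\lambda_0$ is at most a constant times $1+q$. ∎

**Remark 5.1.** With fixed quantization steps, $q=O(n)$. Quantization therefore adds at most one to the degree in this bound.

To compare the two sides, fix $N\ge4$, $\nu\ge1$, $a>1$ and $0<w\le1/2$. Let $\mathcal E(n)$ be the supremum of $\limsup_k\max_i\|E\{e_{k,i}e_{k,i}^T\}\|$ over all nominal filters of dimension at most $n$ that satisfy $\|A_k\|\le a$, $Q_{k,i}=I$, $\sum_iS_{k,i}=I$ and Assumption 2.3.

**Corollary 5.1.** *With $\delta_-$ as in Corollary 4.1,*
$$\delta_-\le\liminf_{n\to\infty}\frac{\ln\mathcal E(n)}{\ln n}\le\limsup_{n\to\infty}\frac{\ln\mathcal E(n)}{\ln n}\le(N+1)\Big(\nu\ln\frac{a^2}{w}+\ln4+\frac{\ln(4N)}{N}\Big).$$
*For fixed $a$ and $w$, both outer bounds are $\Theta(N\nu)$ as $N\to\infty$. For fixed $w$, both equal $(2+o(1))N\nu\ln a$ as $N,a\to\infty$.*

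**Proof.** For the lower bound, apply Corollary 4.1 with weights $1/2$ at the active instants. If $\delta_-\le0$, the bound is trivial because $\mathcal E$ is positive and nondecreasing. For the upper bound, use $E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}$ and Theorem 5.1 with $\bar N=0$, $g=\alpha=q=1$ and $\rho=1/w$. The asymptotic statements follow from $(s-1)^2=N-O(\sqrt N)$. ∎

### 5.2 Length of the supporting sequence

We now determine how long an L-SS must be to remove the dependence on $n$. Part 1 below is the argument of [3,7] with the steps counted exactly. Part 2 is its converse.

**Theorem 5.2.** *Let $N\ge4$, let the graph be fixed, and let Assumptions 2.1–2.3 hold with $\bar N=0$ and $\nu=1$.*

1. *If $\{A_k\}$ has an L-SS with $L\ge N-2$, then $\limsup_k\max_i\|P_{k,i}\|$ is bounded by a function of $N,a,\rho,q,\sigma,\alpha,\beta,T_*$ alone.*
2. *For each $h\ge1$ there is a system of dimension $N^{h+1}$ on the directed cycle, with $\bar q=\sigma=\alpha=1$, that has an L-SS with $L=N-3$, $\beta=a^2$ and $T_*=N-2$, and satisfies*
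$$\limsup_{k\to\infty}\|E\{e_{k,i}e_{k,i}^T\}\|\ge(a^{N-2}/N)^{2h}$$
*at every node and for every tuning. In particular, part 1 fails for $L=N-3$ if $a^{N-2}>N$.*

**Proof.** 1) Let $k$ be the start of a window of the L-SS, and fix $i,j$. Choose a walk $j=j_0,\dots,j_{N-1}=i$ with $j_t\in\mathcal N_{j_{t+1}}$, allowing self-loops.

For $t<N-2$ we have $qI\le(q/\beta)A_{k+t}A_{k+t}^T$. So (10) gives
$$\tilde P_{k+t+1,j_{t+1}}^{-1}\ge\rho^{-1}A_{k+t}^{-T}\Big(\tilde P_{k+t,j_t}+\frac q\beta I\Big)^{-1}A_{k+t}^{-1}.$$
Start from $\tilde P_{k,j}^{-1}\ge S_{k,j}$, and apply (11) at each of these steps and at the final fusion. This gives
$$P_{k+N-2,i}^{-1}\ge c\,\Phi_{k+N-2,k}^{-T}S_{k,j}\Phi_{k+N-2,k}^{-1},$$
where $c>0$ depends only on $N,\rho,q,\sigma,\beta$. Averaging over $j$ yields, for large $k$,
$$P_{k+N-2,i}\le \frac{Na^{2(N-2)}}{c\alpha}I.$$
These times are at most $T_*$ apart. Between them we use $P_{t+1,i}\le\rho(A_tP_{t,i}A_t^T+qI)$, which proves part 1.

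2) Take type II with $s=N$ and $r=N-2$. During $r$ instants a node hears only $N-1$ nodes, so Assumption 3.1 holds.

We realize the stages successively in time. The state space is $\mathbb R^{d_0}$, where $d_0=N^{h+1}$, and stage $t$ is identified with its first $d_{\lfloor t/r\rfloor}$ coordinates. Sensor $j$ measures the $j$th entry of every tuple. Let $A_k$ have period $(h+1)r$, with

- $A_t=aI$ if $r\nmid t+1$;
- $A_{(l+1)r-1}=aM_l$, padded with zeros, for $l<h$;
- $A_{(h+1)r-1}=0$.

The first $r-1=N-3$ matrices in each block of $r$ equal $aI$, which gives the stated L-SS. Each $A_t$ is nonnegative and has at most one nonzero entry per column. For $t<D$ it acts on stage $t$ as in (5). The proofs of parts 1 and 3 of Theorem 4.1 therefore apply whenever $k_0$ is a positive multiple of the period.

For the nominal filter with weights $1/2$, all the constants in part 1 are independent of $h$, and $P_{k,i}$ dominates the error covariance. This proves the last assertion. ∎

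**Remark 5.2.** Activate the links of this cycle only at the multiples of $\nu$, and take $r=(N-2)\nu$. The same proof gives an L-SS with $L=(N-2)\nu-1$ and an error of at least $(a^r/N)^{2h}$. For $N\ge7$ and $\nu\ge2$, this length meets the requirement $L>\max\{k^0,N\}+\bar N$ of [1], with $k^0=\nu$ and $\bar N\le1$. Thus, when $a^r>N$, that requirement does not give a dimension-independent bound on switching networks.

The proof of [1, Theorem 4.1] treats products of more than $\max\{k^0,N\}$ weight matrices as entrywise positive, which fails on this network. The boundedness of $P_{k,i}$ asserted there does hold under Assumptions 2.1–2.3, by Theorem 5.1.

## 6 Numerical Example

Consider the undirected path with $N=42$ nodes and a sensor at each end. Use type II with $a=1.2$, $s=2$ and $r=20$, so that $n=20(2^{h+2}-4)+2$. Table 1 evaluates the bounds of Theorem 4.1 and Remark 4.1. Its entries are proved bounds, not simulation results.

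**Table 1.** Largest error variance over all directions.

| $h$ | $n$ | DKF, any tuning | Forwarding | Centralized |
|---|---|---|---|---|
| 2 | 242 | $\ge1.3\times10^{5}$ | $\le1.1\times10^7$ | $\le1$ |
| 4 | 1202 | $\ge1.8\times10^{10}$ | $\le1.1\times10^7$ | $\le1$ |
| 6 | 5042 | $\ge2.4\times10^{15}$ | $\le1.1\times10^7$ | $\le1$ |
| 8 | 20402 | $\ge3.3\times10^{20}$ | $\le1.1\times10^7$ | $\le1$ |

The network, the noise levels, the norm of $A$ and the observability constant are the same in every row.

## 7 Conclusion

We determined the cost of dropping the supporting sequence from the CI-based DKF. For transition matrices of norm at most $a>1$, and with the other constants fixed, the worst-case error of the nominal filter is polynomial in the state dimension, with degree proportional to the number of nodes for large networks. No tuning of the filter in [1] avoids a degree of this order.

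Two questions remain open. For fixed $a$, the upper and lower degrees differ by a factor depending on $a$ and the smallest fusion weight. Our lower bounds also give no information for $a\le1$.

## Appendix A. Proof of Proposition 3.1

Since $FF^T=I$, we have $M_lM_l^T=I$. Thus $AA^T$ is block diagonal with blocks $0$ and $a^2I$, and $\|A\|=a$. The stage structure gives $A^{D+1}=0$. Each coordinate is measured by exactly one sensor, so $\sum_iS_{k,i}=I$.

In type I, $d_l\le\gamma d_{l+1}+s$, that is,
$$d_l+s(s-1)\le\gamma\big(d_{l+1}+s(s-1)\big).$$
Hence $d_l\le s^2\gamma^{h-l}$. This bound also holds in type II. In both types $(1-\gamma^{-1})^{-1}\le s$, so the dimension is at most $r\sum_ld_l\le rs^3\gamma^h$.

Let $f_j$ be the $j$th column of $F$, and let $J$ be small. Then $\sum_{j\in J}\|f_j\|^2\le1-1/s$, because $\|f_j\|^2$ equals $1-1/s$ in type I and $1/s$ in type II. Therefore
$$\sum_{j\notin J}f_jf_j^T=I-\sum_{j\in J}f_jf_j^T\ge I/s.$$
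Applying this to each tuple and taking a principal submatrix proves (6). ∎

## Appendix B. Proof of Lemma 4.1

The identity holds at $k=0$ because $e_{0,i}=X_0$. Suppose that it holds at $k-1$, and let $\bar e$ and $\tilde e$ denote the errors after prediction and update.

From $\bar e_{k,i}=A_{k-1}e_{k-1,i}+\omega_{k-1}$ we get
$$E\{\bar e_{k,i}X_k^T\}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k,i}=\bar P_{k,i}.$$
Since $v_{k,i}$ is independent of $X_k$,
$$E\{\tilde e_{k,i}X_k^T\}=(I-\tilde P_{k,i}S_{k,i})\bar P_{k,i}=\tilde P_{k,i}.$$
Finally, (4) gives
$$E\{e_{k,i}X_k^T\}=P_{k,i}\sum_j\pi_{i,j}(k)\tilde P_{k,j}^{-1}\tilde P_{k,j}=P_{k,i}.\qquad∎$$

## Appendix C. Proof of Lemma 5.1

For (12), follow the walk that stays at $j$ until the link to $i$ appears, and then stays at $i$. Applying (10) $\nu$ times, together with $\tilde P\le\hat P$, gives
$$\hat P_{k+\nu,i}\le\rho^\nu\Big(\Phi_{k+\nu,k}\tilde P_{k,j}\Phi_{k+\nu,k}^T+q\sum_{t=0}^{\nu-1}a^{2t}I\Big).$$
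Take $U_1=a^{-\nu}\Phi_{k+\nu,k}$.

For (13), put $k'=k+\nu$. On $[k':k'+\bar N]$, consider the auxiliary system
$$z_{t+1}=A_tz_t+\omega'_t,\qquad y'_t=S_{t,i}^{1/2}z_t+v'_t.$$
Here $z_{k'},\omega'_t,v'_t$ are independent zero-mean Gaussian vectors with covariances $\hat P_{k',i}$, $qI$ and $I$. Let $\Sigma_t$ be the posterior covariance of its Kalman filter. By (10) with $j=i$ and induction,
$$\tilde P_{t,i}\le\rho^{t-k'}\Sigma_t.$$

The stacked outputs have the form $\mathcal Oz_{k'}+v''$, where $\mathcal O^T\mathcal O=G_{k',i}$ and $v''$ is independent of $z_{k'}$. The process noise contributes a covariance of at most $\bar N\sigma a^{2\bar N}qI\le gqI$ to each of the $\bar N+1$ blocks of $v''$. Hence $\operatorname{Cov}(v'')\le\kappa^{-1}I$.

The linear estimator of $z_{k'}$ designed for noise covariance $\kappa^{-1}I$ therefore has error covariance at most $(\hat P_{k',i}^{-1}+\kappa G_{k',i})^{-1}$. Propagate this estimate by $\Phi=\Phi_{k'+\bar N,k'}$. The accumulated process noise has covariance at most $\bar Na^{2\bar N}qI$. By optimality of the Kalman filter and the inequality $(x+y)(x+y)^T\le2xx^T+2yy^T$,
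$$\Sigma_{k'+\bar N}\le2\Phi(\hat P_{k',i}^{-1}+\kappa G_{k',i})^{-1}\Phi^T+2\bar Na^{2\bar N}qI.$$
Take $U_2=a^{-\bar N}\Phi$. ∎

## Appendix D. Proof of Lemma 5.2

1) We first prove the following fact. If $0<B_1,B_2\le Z$, then there is $W$ such that
$$0<W\le B_1,B_2,\qquad\det W\,\det Z\ge\det B_1\,\det B_2.\tag{17}$$
The statement is invariant under congruence, so we may assume $B_1=\operatorname{diag}(x_l)$ and $B_2=\operatorname{diag}(y_l)$. Take $W=\operatorname{diag}(\min\{x_l,y_l\})$, the choice used in largest-ellipsoid fusion [8].

Since $Z^{-1}\le B_1^{-1},B_2^{-1}$, the $l$th diagonal entry of $Z^{-1}$ is at most $1/\max\{x_l,y_l\}$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Thus $\det Z\ge\prod_l\max\{x_l,y_l\}$, which proves (17).

2) Put $\delta_i=\varphi(O_i)-\varphi(Y_i)\ge0$ and $\delta=\sum_i\delta_i$. Fix a node $i_1$. By strong connectivity, the nodes can be ordered as $i_1,\dots,i_N$ so that each later node belongs to the neighbor set of an earlier one.

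Start with $W_1=I+Y_{i_1}$. Suppose that $W_t\le I+Y_{i_1},\dots,I+Y_{i_t}$, and let $j=i_{t+1}$. Then $j\in\mathcal N_i$ for some earlier node $i$, so $W_t\le I+Y_i\le I+O_j$. Also $I+Y_j\le I+O_j$. By (17) with $Z=I+O_j$, there is $W_{t+1}\le W_t,\ I+Y_j$ such that
$$\ln\det W_{t+1}\ge\ln\det W_t-\delta_j.$$
The final matrix $W=W_N$ satisfies $W\le I+Y_i$ for all $i$, and $\ln\det W\ge\varphi(Y_{i_1})-\delta$.

3) Averaging the inverses gives $W^{-1}\ge N^{-1}\sum_i(I+Y_i)^{-1}\ge I/C$. Define
$$\psi(Y)=\sum_{l=1}^n\ln\min\{1+\lambda_l(Y),C\},$$
where $\lambda_l(Y)$ are the eigenvalues of $Y$. Since $W\le CI$ and $W\le I+Y_{i_1}$, monotonicity of the ordered eigenvalues gives $\ln\det W\le\psi(Y_{i_1})$. As $i_1$ was arbitrary,
$$\psi(Y_i)\ge\varphi(Y_i)-\delta\qquad\text{for every }i.\tag{18}$$

4) For $x\ge1$ we have
$$1+(x-1)/\chi\le x\min\{x,C\}^{-1/N}.$$
For $x\ge C$, this holds because $xC^{-1/N}\ge\sqrt C\ge2$ and $x/\chi=\frac12xC^{-1/N}$. It holds with equality at $x=1$, and therefore on $[1,C]$ by concavity of $x^{1-1/N}$.

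Applying this inequality to the eigenvalues of $I+Y$ gives $\varphi(Y/\chi)\le\varphi(Y)-\psi(Y)/N$. Together with (18),
$$\sum_i\varphi(Y_i/\chi)\le\sum_i\varphi(Y_i)+\delta-\frac1N\sum_i\varphi(Y_i)\le\sum_i\varphi(O_i)-\frac1N\sum_i\varphi(Y_i/\chi).$$
Rearranging proves the lemma. ∎
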